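# The Sharp Noise Threshold for Goldstein Stationarity with Inexact Zeroth-Order Oracles

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the lower level of a bilevel program is solved approximately, the hyperobjective is known only up to a bounded, possibly adversarial error. We determine how large this error can be if one wants a $(\delta,\epsilon)$-Goldstein stationary point of a Lipschitz function on $\mathbb R^d$. With $T$ value queries, where $\log d\ll\log T\ll d$, the largest tolerable error is
$$(1+o(1))\,\delta\epsilon\sqrt{2\log T/d}.$$
For small $\epsilon$, convexity does not improve the constant. More generally, at any error level $\alpha\le0.49\,\delta\epsilon$ the query complexity is $\exp(\Theta(d\alpha^2/\delta^2\epsilon^2))$ up to polynomial factors, and for $\alpha>\delta\epsilon$ no number of queries suffices. The optimal constant is attained by an algorithm that eliminates candidate descent directions using central differences. We also give a polynomial-time method that tolerates more error than the standard bias bound for randomized smoothing allows.

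## 1 Introduction

A bilevel program has the form
$$\text{minimize}_{x\in\mathbb R^d}\ F(x):=f(x,y^*(x))\quad\text{subject to}\quad y^*(x)\in\arg\min\nolimits_{y\in S(x)}g(x,y).$$
With a strongly convex lower level and linear inequality constraints, $F$ is typically Lipschitz, nonsmooth and nonconvex. It also cannot be evaluated exactly. An approximation of $y^*(x)$ yields only a value $\widetilde F(x)$ with
$$|\widetilde F(x)-F(x)|\le\alpha. \tag{1.1}$$
This error is systematic, so repeating a query does not reduce it.

Kornowski, Padmanabhan, Wang, Zhang and Sra [1] were thus led to a problem of independent interest: find a $(\delta,\epsilon)$-Goldstein stationary point of a Lipschitz function from the oracle (1.1). For inexact *gradients*, they show that an error $\alpha$ only degrades $\epsilon$ to $\epsilon+\alpha$. Theorem 4.4 of their June 2024 version states the same for inexact *values*. Its proof, however, gives $\epsilon+\alpha d/\rho$ with $\rho\le\delta/2$, and the stated form is false (Remark 3.4).

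Their bilevel rate is unaffected, because they can shrink $\alpha$ at logarithmic cost. That option is absent when the follower is an external agent or a solver of fixed tolerance. We therefore ask:

> *How much error in the function values can be overcome with a given number of queries?*

We answer this question, including the leading constant for all budgets that are superpolynomial and subexponential in $d$.

### 1.1 Our contributions

Let $\alpha^*(d,T)$ be the largest error at which a randomized algorithm can find a $(\delta,\epsilon)$-stationary point with $T$ queries. Throughout this summary, $\epsilon$ is at most a small constant times both the Lipschitz constant and the initial gap divided by $\delta$.

**(1) The sharp threshold.** Our main result is the following asymptotic formula.

**Theorem 1.1** (Informal; Corollary 5.3). *If $\log d\ll\log T\ll d$ and the other parameters are fixed, then*
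$$\alpha^*(d,T)=(1+o(1))\,\delta\epsilon\sqrt{2\log T/d}.$$
*For $T=d^{\,q}$ with $q>1$, the ratio of $\alpha^*$ to $\delta\epsilon\sqrt{\log d/d}$ lies asymptotically between $\sqrt{2(q-1)}$ and $\sqrt{2q}$.*

As $\epsilon\to0$, the same constant is forced by convex functions (Theorem 3.2). The upper bound is the more delicate half. The natural descent argument loses a factor of four in $\log T$, which we recover by testing directions at points other than the current iterate.

**(2) The whole range of errors.** Without asymptotics, we determine the order of the exponent.

**Theorem 1.2** (Informal; Theorems 3.1 and 4.1, Proposition 3.3). *For $\alpha\le0.49\,\delta\epsilon$, the query complexity is $\exp(\Theta(d\alpha^2/\delta^2\epsilon^2))$ up to polynomial factors. For $\alpha>\delta\epsilon$, it is infinite.*

**(3) A time-efficient method.** The algorithms above search a net of the sphere, so they use exponential computation. A restarted variant of the clipped updates in [1, 2] avoids this at the price of a larger exponent.

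**Theorem 1.3** (Informal; Theorem 4.4). *With the other parameters fixed, error $\delta\epsilon(\log d)^{1/4}/\sqrt d$ can be tolerated in polynomial time, and error $\delta\epsilon\sqrt{\log d/d}$ in time $d^{O(\log d)}$.*

### 1.2 Related work

Finite-time guarantees for Goldstein stationarity [3] began with Zhang et al. [4] and were developed in [2, 5]. Zeroth-order methods were given by Lin, Zheng and Jordan [6], and with linear dependence on $d$ by Kornowski and Shamir [7]. Kornowski recently proved a tight first-order lower bound [8] and showed that deterministic methods need exponentially many queries even with exact oracles [9]. These works do not treat adversarial errors in function values. On the bilevel side, Zhao et al. [10] improve the gradient-based rate of [1], and Cesaroni, Liuzzi and Lucidi [11] study derivative-free methods with inexact lower-level solutions.

The analysis in [1] tolerates $\alpha$ of order $\delta\epsilon/d$. A sharper bound on the bias of spherical smoothing, used for instance in [12, 13] and recalled as (F3) below, raises this to order $\delta\epsilon/\sqrt d$. This is the best polynomial-query guarantee we know, and we know of no earlier lower bound for this problem.

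The closest results concern other solution concepts. Following Singer and Vondrák [14] and Belloni et al. [15], Risteski and Li [12] located the polynomial-query noise threshold for convex minimization at $\max\{\epsilon^2/\sqrt d,\epsilon/d\}$. Jin et al. [16] located it at $\epsilon^{3/2}/d$ for second-order stationary points of smooth functions, and also treated unlimited queries. Both thresholds are determined up to logarithmic factors. For admissible noise with highly smooth functions, see [17]. For Goldstein stationarity, we obtain the dependence on the budget $T$ and the leading constant.

We borrow several ideas. Hiding a random direction behind an equatorial band is the method of [12, 14, 16], and our contribution there is a function that loses no constant. Our batch estimator is an instance of the principle that importance sampling needs about $e^{\mathrm{KL}}$ samples [18]. Algorithm 1 combines Goldstein's descent step, version-space elimination [19], and Lindeberg's one-at-a-time replacement argument.

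## 2 Preliminaries

We write $\mathbb B_r(x)$ for the closed Euclidean ball, $\mathbb B_r:=\mathbb B_r(0)$, and $\partial F$ for the Clarke subdifferential [20].

**Definition 2.1.** Let $\partial_\delta F(x):=\operatorname{conv}\bigcup_{y\in\mathbb B_\delta(x)}\partial F(y)$. The point $x$ is *$(\delta,\epsilon)$-stationary* if $\operatorname{dist}(0,\partial_\delta F(x))\le\epsilon$.

For a smoothing radius $\rho$, let $\xi\sim\mathrm{Unif}(\mathbb B_\rho)$ and $\omega\sim\mathrm{Unif}(\mathbb S^{d-1})$, and define
$$H(x):=\mathbb E\,\widetilde F(x+\xi).$$
For $L$-Lipschitz $F$, we use three standard facts.

- **(F1)** For a unit vector $e$ and $b\ge0$, both $\Pr(\langle\omega,e\rangle>b)$ and $\Pr(\langle\xi,e\rangle>b\rho)$ are at most $e^{-db^2/2}$ [21].
- **(F2)** $\operatorname{Var}F(x+\xi)\le L^2\rho^2/d$. This is the Poincaré inequality on $\mathbb S^{d+1}$, whose uniform measure projects to that of the unit ball in $\mathbb R^d$.
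- **(F3)** For almost every $x$, $\nabla H(x)=\frac d{2\rho}\mathbb E[(\widetilde F(x+\rho\omega)-\widetilde F(x-\rho\omega))\omega]$ [22]. Since $\mathbb E|\langle\omega,e\rangle|\le d^{-1/2}$, the function $H$ is $(L+\alpha\sqrt d/\rho)$-Lipschitz.

We also use the median-of-means estimator. It estimates the mean of a variable of variance at most $v$ to within $\zeta\le\sqrt v$, with probability $1-p$, from $O(v\zeta^{-2}\log(2/p))$ samples.

### 2.1 Assumptions

**Assumption 2.2.** The function $F:\mathbb R^d\to\mathbb R$, $d\ge2$, is $L$-Lipschitz with $F(0)-\inf F\le\Delta$, and $\epsilon\le L$. The oracle is a fixed Borel function $\widetilde F$ satisfying (1.1). Algorithms may be adaptive and randomized, and they know all parameters.

Formally, $\alpha^*(d,T)$ is the supremum of those $\alpha$ for which some algorithm, using at most $T$ queries, outputs a $(\delta,\epsilon)$-stationary point with probability at least $2/3$ on every such instance. We normalize the error by
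$$\tau:=\frac{\alpha}{\delta\epsilon},\qquad k:=\tau\sqrt d .$$
A slack parameter is denoted by $\eta$. The symbols $\mathrm{poly}$ and $\widetilde O$ hide, respectively, polynomial and polylogarithmic factors in $d$, $L/\epsilon$, $1+\Delta/(\delta\epsilon)$ and $1/\eta$.

For $\rho\le\delta$ and $\tau\le1/2$, Assumption 2.2 gives
$$|H(x)-H(x')|\le L\|x-x'\|+2\alpha,\qquad H(0)-\inf H\le\Delta+2L\delta. \tag{2.1}$$

## 3 Lower bounds

We first show how many queries a given error level forces.

**Theorem 3.1.** *Let $L\ge200\epsilon$, $\Delta\ge50\delta\epsilon$ and $b:=\tau/(1+250\tau)$. For every algorithm making at most $T$ queries, there is an instance on which it outputs a $(\delta,\epsilon)$-stationary point with probability at most $2(T+1)e^{-db^2/2}$.*

**Theorem 3.2.** *Let $0<\eta\le1/100$, $L\ge3\epsilon/\eta^3$, $\Delta\ge2\delta\epsilon/\eta^2$ and $\tau\le\eta^4/10$. Then the conclusion of Theorem 3.1 holds with $b:=(1-9\eta)\tau$ and a convex $F$.*

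**Proposition 3.3.** *If $\tau>1$, $L\ge2\epsilon$ and $\Delta\ge2\delta\epsilon$, no algorithm succeeds on all instances with probability above $1/2$.*

*Proof.* Choose $c\in(1,\sqrt2]$ with $c^2\le\tau$, and set $F_\pm(x):=c\epsilon|x_1\mp c\delta|$. The average $(F_++F_-)/2$ is a valid oracle for both functions. Their sets of $(\delta,\epsilon)$-stationary points, $\{x:|x_1\mp c\delta|\le\delta\}$, are disjoint. ∎

**Remark 3.4.** Apply the same argument to $F_\pm(x)=|x_1\mp2\delta|$ with $\alpha=2\delta$. On one of the two functions, any algorithm has $\mathbb E\operatorname{dist}(0,\partial_\delta F(x^{\rm out}))\ge1/2$. For $\delta=\epsilon=1/10$ this exceeds $\epsilon+\alpha$.

### 3.1 Main technical ideas

Fix a unit vector $w$. For $y\in\mathbb R^d$ write $s=\langle y,w\rangle$, $y_\perp=y-sw$ and $r=\|y_\perp\|$. An algorithm that does not know $w$ is confined to the band
$$S_w:=\{y:|\langle y,w\rangle|\le b\|y\|\}.$$
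At radius $r$ the band has half-width about $br$, so the oracle can conceal a slope of about $\alpha/(br)$ in the direction $w$. Our function uses this full allowance over a range of radii:
$$\phi_w(y):=\max\Big\{24r-\frac{s}{\max\{r,1/4\}},\ 50(\|y\|-5)\Big\},\qquad \psi(y):=\max\{24\|y\|,\ 50(\|y\|-5)\}.$$

**Lemma 3.5.** *Let $0<b\le1/250$. Then:*

1. *$\phi_w$ is $188$-Lipschitz and $\phi_w(0)-\inf\phi_w\le40$;*
2. *$|\phi_w-\psi|\le b+241b^2$ on $S_w$;*
3. *$\operatorname{dist}(0,\partial_1\phi_w(x))\ge1$ for every $x\in S_w$.*

Part 3 is the main point. A unit ball centered away from the axis reaches radii $r>1$, where the slope $1/r$ is too small. Tilting the descent direction toward the axis makes up the deficit. Appendix A proves this lemma and Theorem 3.2.

*Proof of Theorem 3.1.* Put $F_w(x):=(1+b)\delta\epsilon\,\phi_w(x/\delta)$ and $G(x):=(1+b)\delta\epsilon\,\psi(x/\delta)$. Let $\widetilde F_w$ equal $G$ on $S_w$ and $F_w$ elsewhere. We have
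$$(1+b)(b+241b^2)\le b(1+243b)\le\tau.$$
So by Lemma 3.5, the pair $(F_w,\widetilde F_w)$ satisfies Assumption 2.2, and no point of $S_w$ is $(\delta,\epsilon)$-stationary.

Run the algorithm against $G$, stopping after at most $T$ queries, and draw $w$ uniformly and independently. By (F1), all queries and the output lie in $S_w$ except with probability $2(T+1)e^{-db^2/2}$. On that event, the run against $\widetilde F_w$ is identical and fails. Averaging over $w$ yields a fixed hard instance. ∎

## 4 Upper bounds: searching all directions with one batch

We next match the order of the exponent in Theorem 3.1, for all values of the parameters.

**Theorem 4.1.** *Let $0<\eta\le1/10$ and $\tau\le(1-5\eta)/2$. A $(\delta,\epsilon)$-stationary point can be found with probability at least $2/3$ using $\mathrm{poly}\cdot\exp(16k^2/\eta^2)$ queries.*

### 4.1 Main technical ideas

Set $\Lambda:=L/(\eta\epsilon)$, and fix a $(1/\Lambda)$-net $\mathcal U\subset\mathbb S^{d-1}$ with $|\mathcal U|\le(3\Lambda)^d$. The first ingredient is Goldstein's descent property, transferred to $H$.

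**Lemma 4.2.** *If $x$ is not $(\delta,\epsilon)$-stationary, there is $u^*(x)\in\mathcal U$ such that*
$$H(z+\ell u^*)-H(z)\le2\alpha-(1-\eta)\epsilon\ell$$
*whenever $\ell\ge0$ and $z,\,z+\ell u^*\in\mathbb B_{\delta-\rho}(x)$.*

*Proof.* Let $g_0$ be the minimum-norm element of $\partial_\delta F(x)$, and let $u=-g_0/\|g_0\|$. Then $\langle g,u\rangle\le-\epsilon$ for all $g\in\partial_\delta F(x)$. The nearest net point $u^*$ satisfies $\langle g,u^*\rangle\le-(1-\eta)\epsilon$. By Lebourg's mean value theorem [20], $F$ drops by at least $(1-\eta)\epsilon\ell$ from $z+\xi$ to $z+\xi+\ell u^*$. Average over $\xi$ and use (1.1). ∎

Thus a step of length $R$ of order $\alpha/\epsilon$ in the right direction is visible through the error. There are exponentially many directions to try, but one batch of samples serves them all.

**Lemma 4.3** (Batch estimation). *Suppose $K:=R\sqrt d/\rho\ge1$ and $\alpha\le LR$. Put*
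$$\gamma:=\eta\epsilon R=LR/\Lambda,\qquad V:=\exp\big(K^2/2+2K\sqrt{\log(20\Lambda)}\big).$$
*For any $y\in\mathbb R^d$ and $p\in(0,1/2)$:*

1. *$O(\Lambda^2\log(1/p))$ queries estimate $H(y)$ to within $\gamma$ with probability $1-p$.*
2. *A single batch of $O(V\Lambda^2\log(1/p))$ queries determines a function $\widehat E_y$ such that, for each fixed $v\in\mathbb B_R$,*
$$\Pr\big(|\widehat E_y(v)-(H(y+v)-H(y))|>\gamma/2\big)\le p.$$

*Proof sketch; see Appendix B.1.* In high dimension, almost all of $\mathbb B_\rho(y+v)$ lies within distance about $\sqrt{\rho^2+R^2}$ of $y$. We sample uniformly from that slightly larger ball. For each $v$, about a $1/V$ fraction of the samples falls in $\mathbb B_\rho(y+v)$. ∎

*Proof of Theorem 4.1.* We may increase $\alpha$ so that $k\ge\eta$, which changes the claimed bound by a constant factor. Take $\rho=\eta\delta$ and $R=2\alpha/((1-4\eta)\epsilon)$. Then $\rho+R\le\delta$ and $1\le K\le4k/\eta$.

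Start at $x=0$. In each iteration, draw a batch at $x$ and minimize $\widehat E_x(Ru)$ over $u\in\mathcal U$. If the minimum is at most $-2\gamma$, move to the corresponding point $x+Ru$. Otherwise output $x$.

Suppose all estimates are accurate. At a nonstationary $x$, Lemma 4.2 gives $H(x+Ru^*)-H(x)\le-3\gamma$, so the method moves. Each move lowers $H$ by at least $\gamma\ge2\eta^2\delta\epsilon/\sqrt d$. By (2.1), there are at most $I=1+\lceil(\Delta+2L\delta)/\gamma\rceil=\mathrm{poly}$ iterations.

Cap the run at $I$ iterations and take $p=1/(3I|\mathcal U|)$. Finally, $V\le(20\Lambda)^2e^{K^2}$. ∎

### 4.2 A time-efficient variant

The search over $\mathcal U$ can be replaced by independent restarts of clipped online gradient descent. A restart succeeds when its random perturbations happen to align with the unknown descent direction, and a change of measure bounds the probability of this from below. The proof is in Appendix B.2.

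**Theorem 4.4.** *Let $k\ge1$ and $\tau\le\epsilon/(640L)$. A $(\delta,\epsilon)$-stationary point can be found with probability at least $2/3$ using*
$$\mathrm{poly}\cdot\exp\big(O(k^2(k+L/\epsilon)^2)\big)$$
*queries and arithmetic operations.*

## 5 Upper bounds: attaining the sharp constant

The forward difference $H(x+Ru)-H(x)$ is guaranteed to reveal descent only when $R>2\alpha/\epsilon$. Even with $\rho\approx\delta$, such a batch costs about $e^{2k^2}$ queries, whereas the lower bound is $e^{k^2/2}$. The central difference
$$D_y(u):=H(y+Ru)-H(y-Ru)$$
needs only $R>\alpha/\epsilon$, which gives the right cost. However, $D_x(u)<0$ does not provide a point better than $x$, since $H$ may merely be large at $x-Ru$.

We therefore use central differences only to discard candidate directions, and we try to move along the mean of the surviving candidates. When that move fails, we can construct a center $y$ at which many survivors are discarded.

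The parameters are
$$\rho=(1-\eta)\delta,\qquad R=\frac{\alpha}{(1-3\eta)\epsilon},\qquad\gamma=\eta\epsilon R,\qquad n=\lceil144\Lambda^2\rceil,$$
and $J$ is the largest number in $\{1,2,4,\dots\}$ with $2JnR\le\eta\delta$.

---

**Algorithm 1** Direction elimination with an inexact zeroth-order oracle

**Initialize** $x=0$ and $U=\mathcal U$. **While** $U\neq\emptyset$, perform the following round.

1. Let $m$ be the mean of $U$, and let $a_j=x+2jnRm$ for $0\le j\le J$. Let $\widehat H_j$ be the estimate of $H(a_j)$ from Lemma 4.3(1), computed when first needed in this round.
2. If $\widehat H_J-\widehat H_0\le-Jn\gamma/2$, set $x\leftarrow a_J$ and $U\leftarrow\mathcal U$, and end the round.
3. Otherwise, find by bisection an index $j$ with $\widehat H_{j+1}-\widehat H_j>-n\gamma/2$.
4. Draw $i\sim\mathrm{Unif}\{1,\dots,n\}$ and $u_1,\dots,u_n\sim\mathrm{Unif}(U)$ independently. Set
$$y=\tfrac12(a_j+a_{j+1})+R\sum_{l<i}u_l-R\sum_{l>i}u_l.$$
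5. Draw one batch at $y$. Delete from $U$ every $u$ with $\widehat E_y(Ru)-\widehat E_y(-Ru)>-3\gamma$.

**Output** $x$.

---

**Theorem 5.1.** *Let $0<\eta\le1/10$, $k\ge1$ and $\tau\le\eta^3\epsilon^2/(600L^2)$. With probability at least $2/3$, Algorithm 1 outputs a $(\delta,\epsilon)$-stationary point within*
$$\widetilde O\left(\frac{d(\Delta+L\delta)L^3}{\eta^5\delta\epsilon^4}\right)\cdot\exp\left(\frac{k^2}{2(1-4\eta)^2}+4k\sqrt{\log\frac{20L}{\eta\epsilon}}\right)$$
*queries.*

The full proof is in Appendix C. It rests on the following lemma.

### 5.1 A failed move exposes many candidates

**Lemma 5.2.** *Suppose $H(a_{j+1})-H(a_j)\ge-n\gamma$. Then the center $y$ of Step 4 satisfies*
$$\mathbb E\,\frac{|\{u\in U:D_y(u)>-2\gamma\}|}{|U|}\ge\frac1{12\Lambda}.$$

*Proof.* Flip the signs of $u_1,\dots,u_n$ one at a time, obtaining the points
$$z_i:=\tfrac12(a_j+a_{j+1})+R\sum_{l\le i}u_l-R\sum_{l>i}u_l,\qquad0\le i\le n.$$
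The midpoint $y_i:=(z_{i-1}+z_i)/2$ is the center chosen in Step 4 for the index $i$. It does not depend on $u_i$. Moreover, $H(z_i)-H(z_{i-1})=D_{y_i}(u_i)$.

Let $e:=\sum_l(u_l-m)$, so that $\mathbb E\|e\|\le\sqrt n$. The endpoints of the path are $z_0=a_j-Re$ and $z_n=a_{j+1}+Re$. Telescoping and (2.1) give
$$\sum_{i=1}^n\mathbb E\,D_{y_i}(u_i)\ \ge\ -n\gamma-2LR\sqrt n-4\alpha\ \ge\ -n\gamma-6\Lambda\gamma\sqrt n\ \ge\ -\tfrac32n\gamma.$$
Here we used $\alpha\le LR=\Lambda\gamma$ and $\sqrt n\ge12\Lambda$.

Hence, for $u\sim\mathrm{Unif}(U)$ independent of $y$, we have $\mathbb E[D_y(u)+2\gamma]\ge\gamma/2$. By (2.1), $D_y(u)+2\gamma\le6\Lambda\gamma$ always. This variable is therefore positive with probability at least $1/(12\Lambda)$. ∎

### 5.2 Main result: the threshold

**Corollary 5.3.** *Fix $L,\Delta,\delta,\epsilon$ with $L\ge200\epsilon$ and $\Delta\ge50\delta\epsilon$. Let $d\to\infty$, with $\log T=o(d)$ and $T\ge d^{1+c}$ for some fixed $c>0$. Then*
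$$(1-o(1))\,\delta\epsilon\sqrt{\frac{2\log(T/d)}d}\ \le\ \alpha^*(d,T)\ \le\ (1+o(1))\,\delta\epsilon\sqrt{\frac{2\log T}d}.$$
*The two sides are asymptotically equal when $\log T/\log d\to\infty$.*

*Proof.* Fix $\eta\in(0,1/10]$. First take $k=(1-5\eta)\sqrt{2\log(T/d)}$. Then $k\to\infty$ and $\tau\to0$, so Theorem 5.1 applies for large $d$. Its query count is
$$\widetilde O(d)\,(T/d)^{\left(\frac{1-5\eta}{1-4\eta}\right)^2+o(1)}\le T.$$

Next take $k=(1+\eta)\sqrt{2\log T}$. Again $\tau\to0$, and Theorem 3.1 bounds the success probability by
$$2(T+1)\,T^{-(1+\eta)^2(1-o(1))}\to0.$$
An oracle that is valid for one error level is valid for every larger one. Letting $\eta\to0$ proves both inequalities. ∎

## 6 Limitations and future directions

Algorithm 1 uses exponential computation, and Theorem 4.4 does not reach the optimal exponent. We do not know whether error of order $\delta\epsilon\sqrt{\log d/d}$ can be tolerated in polynomial time.

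Three gaps remain in the query bounds. For polynomial budgets, our bounds on $T$ differ by a factor $d^{1+o(1)}$. The sharp constant is proved for $\tau\ll(\epsilon/L)^2$, and outside this range we determine only the order of the exponent. Finally, with unlimited queries we locate the threshold only between $\delta\epsilon/2$ and $\delta\epsilon$.

Our lower bounds concern algorithms that see only $\widetilde F$. They do not restrict bilevel methods that also use derivatives of $f$ and $g$.

## References

[1] G. Kornowski, S. Padmanabhan, K. Wang, Z. Zhang, S. Sra. First-order methods for linearly constrained bilevel optimization. arXiv:2406.12771, 2024.

[2] A. Cutkosky, H. Mehta, F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. ICML, 2023.

[3] A. Goldstein. Optimization of Lipschitz continuous functions. *Math. Program.*, 1977.

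[4] J. Zhang, H. Lin, S. Jegelka, S. Sra, A. Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. ICML, 2020.

[5] D. Davis, D. Drusvyatskiy, Y. T. Lee, S. Padmanabhan, G. Ye. A gradient sampling method with complexity guarantees for Lipschitz functions in high and low dimensions. NeurIPS, 2022.

[6] T. Lin, Z. Zheng, M. Jordan. Gradient-free methods for deterministic and stochastic nonsmooth nonconvex optimization. NeurIPS, 2022.

[7] G. Kornowski, O. Shamir. An algorithm with optimal dimension-dependence for zero-order nonsmooth nonconvex stochastic optimization. *JMLR*, 2024.

[8] G. Kornowski. The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780, 2026.

[9] G. Kornowski. The exponential price of determinism in nonsmooth nonconvex optimization. arXiv:2609.23837, 2026.

[10] Z. Zhao, K.-C. Mo, S.-H. Ho, B. Amos, K. Wang. A fully first-order layer for differentiable optimization. arXiv:2512.02494, 2025.

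[11] E. Cesaroni, G. Liuzzi, S. Lucidi. Derivative-free bilevel optimization with inexact lower-level solutions. arXiv:2603.20759, 2026.

[12] A. Risteski, Y. Li. Algorithms and matching lower bounds for approximately-convex optimization. NeurIPS, 2016.

[13] D. Dvinskikh, V. Tominin, I. Tominin, A. Gasnikov. Noisy zeroth-order optimization for non-smooth saddle point problems. MOTOR, 2022.

[14] Y. Singer, J. Vondrák. Information-theoretic lower bounds for convex optimization with erroneous oracles. NeurIPS, 2015.

[15] A. Belloni, T. Liang, H. Narayanan, A. Rakhlin. Escaping the local minima via simulated annealing: optimization of approximately convex functions. COLT, 2015.

[16] C. Jin, L. Liu, R. Ge, M. Jordan. On the local minima of the empirical risk. NeurIPS, 2018.

[17] T. Loginov, D. Dvinskikh, N. Tupitsa, O. Osmanov, Y. Dorn, A. Gasnikov. Minimax oracle call complexity, rounds and admissible noise in zeroth-order optimization of highly smooth functions. arXiv:2610.05517, 2026.

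[18] S. Chatterjee, P. Diaconis. The sample size required in importance sampling. *Ann. Appl. Probab.*, 2018.

[19] N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.

[20] F. Clarke. *Optimization and Nonsmooth Analysis*. Wiley, 1983.

[21] K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.

[22] A. Flaxman, A. Kalai, H. B. McMahan. Online convex optimization in the bandit setting. SODA, 2005.

# Appendix

## A Proofs from Section 3

For $x\in S_w$, write $s_0=\langle x,w\rangle$ and $r_0=\|x_\perp\|$. Since $b\le1/250$, we have $|s_0|\le(b+b^2)r_0$. For $y\in\mathbb B_1(x)$, expanding $\|y-x\|^2\le1$ gives
$$1+\langle x_\perp,y_\perp\rangle\ \ge\ \tfrac12\big(1+r^2+r_0^2+(s-s_0)^2\big). \tag{A.1}$$
To prove $\operatorname{dist}(0,\partial_1\phi_w(x))\ge c$, it suffices to find one vector $v\ne0$ with $-\langle g,v\rangle\ge c\|v\|$ for all $y\in\mathbb B_1(x)$ and $g\in\partial\phi_w(y)$.

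### A.1 Proof of Lemma 3.5

Let $\phi^0$ denote the first branch of $\phi_w$. Its Clarke subgradients at $y$ are convex combinations of the following vectors:

- (a) $24e-4w$ with $e\perp w$ and $\|e\|\le1$, if $r\le1/4$;
- (b) $(24+s/r^2)\,y_\perp/r-w/r$, if $r\ge1/4$.

**Part 1.** We have $-4\|y\|\le\phi^0(y)\le25\|y\|$. Hence $\phi_w=\psi=50(\|y\|-5)$ for $\|y\|\ge10$. On $\mathbb B_{10}$, the vectors (a) and (b) have norm at most $24+160+4=188$, and $\phi_w\ge-40$. Also $\phi_w(0)=0$.

**Part 2.** It suffices to consider $y\in S_w\cap\mathbb B_{10}$. There $0\le\|y\|-r\le b^2\|y\|\le10b^2$ and $|s|\le(b+b^2)r$. So
$$\big|\phi^0(y)-24\|y\|\big|\le240b^2+b+b^2.$$
Taking the maximum with a common function does not increase this difference.

**Part 3, case $r_0\le2$.** On $\mathbb B_1(x)$ we have $\|y\|<4$, so only $\phi^0$ is active. Take $v=w-x_\perp/24$, which satisfies $\|v\|\le\sqrt{1+r_0^2/2}\le2$.

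For $g$ of type (a), $-\langle g,v\rangle\ge4-r_0\ge\|v\|$.

For $g$ of type (b), we use $r\ge1/4$ to get
$$-\langle g,v\rangle=\frac{1+\langle x_\perp,y_\perp\rangle}r+\frac{s\langle x_\perp,y_\perp\rangle}{24r^3}\ \ge\ \frac{1+\langle x_\perp,y_\perp\rangle}r-\frac{|s|r_0}{6r}.$$
Since $|s_0|\le r_0$, we have $|s|r_0\le\frac32r_0^2+\frac12(s-s_0)^2$. Combining this with (A.1) and the AM–GM inequality gives
$$-\langle g,v\rangle\ \ge\ \frac{r^2+1+r_0^2/2}{2r}\ \ge\ \sqrt{1+r_0^2/2}\ \ge\ \|v\|.$$

**Part 3, case $r_0>2$.** Take the unit vector $v=-x_\perp/r_0$. On $\mathbb B_1(x)$,
$$-\langle v,y\rangle\ge r_0-1,\qquad r_0-1\le r\le r_0+1,\qquad|s|\le r_0+1,\qquad\|y\|\le2r_0+1. \tag{A.2}$$
Type (a) does not occur. For type (b), $|s|/r^2\le3$, so $-\langle g,v\rangle\ge21/3=7$. For the gradient $g=50y/\|y\|$ of the second branch, $-\langle g,v\rangle\ge50/5=10$. ∎

### A.2 Proof of Theorem 3.2

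Put $q:=\eta-\eta^2s$, and replace $\phi_w$ and $\psi$ by
$$\phi_w(y):=\eta^{-3}\max\big\{\sqrt{r^2+q^2},\ 2(\|y\|-4)\big\},\qquad\psi(y):=\eta^{-3}\max\big\{\sqrt{\|y\|^2+\eta^2},\ 2(\|y\|-4)\big\}.$$
The function $\phi_w$ is convex, nonnegative and $2\eta^{-3}$-Lipschitz, with $\phi_w(0)=\eta^{-2}$.

**Closeness on the band.** Both square roots are at most $\|y\|+\eta$, so $\phi_w=\psi$ for $\|y\|\ge9$. The two functions also agree at $0$. For $0\neq y\in S_w\cap\mathbb B_9$, the two radicands differ by at most $s^2+2\eta^3|s|$, and the two roots sum to at least $2r$. Since $b\le\eta^4/10$,
$$|\phi_w-\psi|\le\frac{|s|}r\Big(1+\frac{|s|}{2\eta^3}\Big)\le(b+b^2)(1+0.45\eta)\le(1+\eta)b.$$

**Nonstationarity on the band.** Let $x\in S_w$ and $y\in\mathbb B_1(x)$.

If $r_0\le2$, then $|s|\le2$, $0<q\le2\eta$, and only the first branch is active. For $v=w-\eta^3x_\perp$, inequality (A.1) and AM–GM give
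$$-\langle\nabla\phi_w(y),v\rangle=\frac{1-\eta s+\langle x_\perp,y_\perp\rangle}{\sqrt{r^2+q^2}}\ \ge\ \frac{1+r^2-4\eta}{1+r^2+q^2}\ \ge\ 1-5\eta,$$
while $\|v\|\le1+\eta$.

If $r_0>2$, take $v=-x_\perp/r_0$. By (A.2), $\sqrt{r^2+q^2}\le2r_0+1$, and the gradients of both branches satisfy $-\langle g,v\rangle\ge\eta^{-3}/5$.

In both cases, $\operatorname{dist}(0,\partial_1\phi_w(x))\ge1-6\eta$.

**Conclusion.** Repeat the proof of Theorem 3.1 with the factor $1+7\eta$ in place of $1+b$. The band contains no stationary point because $(1+7\eta)(1-6\eta)>1$. The oracle is valid because $(1+7\eta)(1+\eta)b\le\tau$. ∎

## B Proofs from Section 4

### B.1 Proof of Lemma 4.3

By (F2) and $K\ge1$, the standard deviation of $\widetilde F(y+\xi)$ is at most $\alpha+L\rho/\sqrt d\le2LR$. Median of means gives Part 1.

For Part 2, let $\xi,\xi'\sim\mathrm{Unif}(\mathbb B_\rho)$ be independent, and set
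$$Z:=\widetilde F(y+v+\xi)-\widetilde F(y+\xi').$$
Then $\mathbb EZ=H(y+v)-H(y)$. By (F2),
$$(\mathbb EZ^2)^{1/2}\le2\alpha+LR+\sqrt2L\rho/\sqrt d\le5LR.$$
Define $t:=2\sqrt{\log(20\Lambda)}$ and $\bar\rho^2:=\rho^2+R^2+2t\rho R/\sqrt d$. The ratio of the volumes of $\mathbb B_{\bar\rho}$ and $\mathbb B_\rho$ is
$$W:=(\bar\rho/\rho)^d=\Big(1+\frac{K^2+2Kt}d\Big)^{d/2}\le V.$$

A sample consists of the two values $\widetilde F(y+\zeta)$ and $\widetilde F(y+\xi')$, where $\zeta\sim\mathrm{Unif}(\mathbb B_{\bar\rho})$ is independent of $\xi'$. These queries do not depend on $v$. From them, form
$$X_v:=W\,\mathbf 1\{\|\zeta-v\|\le\rho\}\,\big(\widetilde F(y+\zeta)-\widetilde F(y+\xi')\big).$$
The substitution $\zeta=v+\xi$ gives
$$\mathbb EX_v=\mathbb E\big[Z\,\mathbf 1\{\|v+\xi\|\le\bar\rho\}\big],\qquad\mathbb EX_v^2\le W\,\mathbb EZ^2\le25VL^2R^2.$$

The event $\|v+\xi\|>\bar\rho$ forces $\langle v,\xi\rangle>t\rho R/\sqrt d$. By (F1), it has probability at most $e^{-t^2/2}$. Cauchy–Schwarz then gives
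$$|\mathbb EX_v-\mathbb EZ|\le5LRe^{-t^2/4}=\gamma/4.$$
Let $\widehat E_y(v)$ be the median-of-means estimate of $\mathbb EX_v$ to accuracy $\gamma/4$. It requires $O(V\Lambda^2\log(1/p))$ samples. ∎

### B.2 Proof of Theorem 4.4

Set
$$\rho=\delta/4,\qquad\sigma=\frac{\delta}{8\sqrt d},\qquad R=8\tau\delta,\qquad\Gamma=L+4k\epsilon,\qquad M=\lceil128\Gamma^2/\epsilon^2\rceil.$$
Let $\Phi(x):=\mathbb EH(x+\chi)$ with $\chi\sim\mathcal N(0,\sigma^2I)$. Like $H$, the function $\Phi$ satisfies (2.1).

The two-point estimator in (F3) has norm at most $2dL$. So the average $G$ of $4d^2$ independent copies is unbiased for $\nabla H$ at almost every point, with $\mathbb E\|G\|^2\le2\Gamma^2$.

**One trial at $x$.** Start with $v_1=0$. For $t=1,\dots,M$:

- draw $\theta_t\sim\mathrm{Unif}[0,1]$ and $\chi_t\sim\mathcal N(0,\sigma^2I)$;
- compute the estimate $G_t$ at $x+\theta_tv_t+\chi_t$;
- let $v_{t+1}$ be the projection of $v_t-\frac{\rho}{\Gamma\sqrt{2M}}G_t$ onto $\mathbb B_\rho$.

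The trial proposes a vector $v$ chosen uniformly from $v_1,\dots,v_M$. Call the trial *good* if $\Phi(x+v)-\Phi(x)\le-\rho\epsilon/8$.

**Analysis under a shifted law.** Suppose $x$ is not $(\delta,\epsilon)$-stationary, and let $u$ be the unit vector from the proof of Lemma 4.2. Let $\mathbb Q$ be the law of the trial when each $\chi_t$ is replaced by $\chi_t+\ell_tu$, with independent $\ell_t\sim\mathrm{Unif}[0,R]$.

We have $\Pr(\|\chi\|>\delta/4)\le e^{-d/2}\le\epsilon/(8L)$, because $d\ge\tau^{-2}\ge(640L/\epsilon)^2$. Outside this event, every point entering the next difference lies in $\mathbb B_\delta(x)$. Integrating over $\ell_t$ gives
$$\mathbb E_{\mathbb Q}[\langle G_t,u\rangle\mid v_t,\theta_t]=\frac{\Phi(x+\theta_tv_t+Ru)-\Phi(x+\theta_tv_t)}R\le-\epsilon+2Le^{-d/2}+\frac{2\alpha}R\le-\frac\epsilon2.$$
Integrating over $\theta_t$ instead, and using $2LR+4\alpha\le\rho\epsilon/8$, gives
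$$\mathbb E_{\mathbb Q}[\langle G_t,v_t\rangle\mid v_t,\ell_t]=\Phi(x+v_t+\ell_tu)-\Phi(x+\ell_tu)\ge\Phi(x+v_t)-\Phi(x)-\frac{\rho\epsilon}8.$$
Telescoping $\|v_t-\rho u\|^2$ yields the usual regret bound
$$\frac1M\,\mathbb E_{\mathbb Q}\sum_{t=1}^M\langle G_t,v_t-\rho u\rangle\le\rho\Gamma\sqrt{2/M}\le\frac{\rho\epsilon}8.$$
Together, these three bounds give $\mathbb E_{\mathbb Q}[\Phi(x+v)-\Phi(x)]\le-\rho\epsilon/4$. The difference is always at least $-2L\rho$, so $\mathbb Q(\text{good})\ge\epsilon/(16L)$.

**Returning to the true law.** By Jensen's inequality, the likelihood ratio of $\mathbb Q$ with respect to the true law has second moment at most $e^{MR^2/\sigma^2}=e^{4096Mk^2}$. Cauchy–Schwarz gives
$$\Pr(\text{good})\ge p_0:=\Big(\frac{\epsilon}{16L}\Big)^2e^{-4096Mk^2}.$$

**The algorithm.** Start at $x=0$ and repeat trials. For each proposal, estimate $\Phi(x+v)-\Phi(x)$ to within $\rho\epsilon/24$ by median of means. Move to $x+v$ if the estimate is at most $-\rho\epsilon/12$.

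When the estimates are accurate, every good proposal is accepted and every move lowers $\Phi$ by at least $\rho\epsilon/24$. So at most $I=1+\lceil24(\Delta+2L\delta)/(\rho\epsilon)\rceil$ points are visited, and we cap the run there. Output $x$ after $\lceil p_0^{-1}\log(10I)\rceil$ consecutive rejections.

The probability of drawing no good trial at some nonstationary iterate is at most $1/10$. Making all estimates accurate with probability $9/10$ costs a polynomial factor, since $\log(1/p_0)=\mathrm{poly}$. The total work is $\mathrm{poly}/p_0$, as claimed. ∎

## C Proof of Theorem 5.1

**Parameters.** We have $R\le2\tau\delta$ and $n\le145\Lambda^2$. The hypothesis on $\tau$ therefore gives $2nR\le\eta\delta$, so $J$ exists. By maximality, $JnR>\eta\delta/4$. Also $J\le\delta/R\le\sqrt d$.

Lemma 4.3 applies, because $\alpha\le LR$ and
$$1\le K=\frac k{(1-\eta)(1-3\eta)}\le\frac k{1-4\eta}.$$

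A *phase* is the sequence of rounds from one initialization of $U$ to the next, or to termination. Define
$$P=1+\Big\lceil\frac{16(\Delta+2L\delta)}{\eta^2\delta\epsilon}\Big\rceil,\qquad Q=\big\lceil24\Lambda\log(10P|\mathcal U|)\big\rceil,\qquad p=\frac1{10PQ(\log_2J+4)}.$$
Use this $p$ in every call to Lemma 4.3. Abort if the run needs more than $P$ phases, or if a phase needs more than $Q$ rounds.

**Accuracy.** In Step 3, bisection keeps a half-interval whose average estimated increment exceeds $-n\gamma/2$. A round therefore uses at most $\log_2J+2$ value estimates.

Let $\mathcal E$ be the event that all value estimates are accurate and that, in each round with a nonstationary $x$, the two estimates $\widehat E_y(\pm Ru^*(x))$ are accurate whenever a batch is drawn. Each round uses fresh samples, so a union bound gives $\Pr(\mathcal E)\ge9/10$.

**The output is stationary.** For any unit vector $u$,
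$$\|y\pm Ru-x\|\le(2J-1)nR+nR\le\eta\delta=\delta-\rho.$$
So if $x$ is not stationary, Lemma 4.2 with $\ell=2R$ gives
$$D_y(u^*)\le2\alpha-2(1-\eta)\epsilon R=-4\gamma.$$
On $\mathcal E$, the estimate of this quantity is at most $-3\gamma$, so $u^*$ is never deleted. Hence $U$ can become empty only at a $(\delta,\epsilon)$-stationary point.

**There are few phases.** On $\mathcal E$, each move lowers $H$ by at least
$$Jn\gamma/2-2\gamma\ge Jn\gamma/4\ge\eta^2\delta\epsilon/16.$$
By (2.1), there are at most $P$ phases.

**Each phase is short.** Consider a round that reaches Step 4 with accurate value estimates, and condition on the history up to that step. Then
$$H(a_{j+1})-H(a_j)\ge-n\gamma/2-2\gamma\ge-n\gamma,$$
so Lemma 5.2 applies. Given $y$, each $u$ with $D_y(u)>-2\gamma$ is deleted with probability at least $1-2p\ge1/2$. The expected size of $U$ after the round is therefore at most $(1-\frac1{24\Lambda})|U|$.

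Fix a phase, and let $N_0=|\mathcal U|$. Let $N_t$ be $|U|$ after its $t$-th round if its first $t$ rounds all reached Step 4 with accurate value estimates, and let $N_t=0$ otherwise. Then $\mathbb EN_t\le(1-\frac1{24\Lambda})\mathbb EN_{t-1}$, so
$$\Pr(N_Q\ge1)\le|\mathcal U|e^{-Q/(24\Lambda)}\le\frac1{10P}.$$
A union bound over the phases, together with $\Pr(\mathcal E)\ge9/10$, shows that the algorithm outputs a stationary point without aborting with probability at least $4/5$.

**Query count.** There are at most $PQ$ rounds, with $Q=\widetilde O(d\Lambda)$, and each round uses $\widetilde O(V\Lambda^2)$ queries. The total is
$$\widetilde O(Pd\Lambda^3)\,V=\widetilde O\left(\frac{d(\Delta+L\delta)L^3}{\eta^5\delta\epsilon^4}\right)V.$$
Substituting $K\le k/(1-4\eta)\le2k$ into the definition of $V$ completes the proof. ∎
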